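# The fixed point algorithm for strongly monotone quasi-equilibria with weakly coupled convex constraints converges for most right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point algorithm is analysed for strongly monotone quasi-equilibrium problems on a compact set with constraints $g(x,y)\le u$, where $g$ is convex in $y$ and $\ell$-Lipschitz continuous in $x$. No smoothness or rank condition on $g$ is required, nor any Lipschitz property of projections. We assume that the multipliers are bounded and that the mixed differences of $g$, weighted by the multipliers, stay below the monotonicity modulus. The latter condition is automatic if only the right-hand side depends on $x$. We prove that, if the steps of the algorithm contract on fixed feasible sets, it converges globally and linearly to a unique solution for all $u$ outside an exceptional set. A fixed number of inner steps may be needed when the mixed differences do not vanish. Under any density, the probability of the exceptional set is at most a dimension-free multiple of $\ell^2$ times the total variation of the density. For variable right-hand sides this bound is sharp up to an absolute factor. For arbitrary $\ell$ and random $u$, a randomized variant approximates all the solutions with high probability. It solves a number of strongly monotone problems that is polynomial in the number of digits and in a volume ratio.

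**Keywords.** Quasi-equilibrium problem, quasi-variational inequality, fixed point algorithm, smoothed analysis, maximal inequality.

## 1 Introduction

This paper deals with the *quasi-equilibrium problem*

$$\text{find } x^*\in C_u(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\text{for all } y\in C_u(x^*),\tag{QEP}$$

whose feasible region is described by $m$ inequalities with right-hand side $u\in\mathbb R^m$:

$$C_u(x)=\{y\in X:\ g(x,y)\le u\}.$$

The set $X\subset\mathbb R^n$ is nonempty, convex and compact, while $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ are continuous. For every $x$ we suppose that $f(x,x)=0$, that each $g_i(x,\cdot)$ is convex, and that $f(x,\cdot)-\tau\|\cdot\|^2/2$ is convex for a given $\tau\ge0$. The case $f(x,y)=\langle F(x),y-x\rangle$ is a quasi-variational inequality (QVI).

**Fixed point algorithm**

---

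0. Take $x^0\in X$, $\alpha>-\tau$ and an integer $N\ge1$. Let $k=0$.
1. Starting from $y^0=x^k$, compute for $i=0,\dots,N-1$
$$y^{i+1}=\arg\min\{f(y^i,y)+\alpha\|y-y^i\|^2/2:\ y\in C_u(x^k)\}.$$
2. Let $x^{k+1}=y^N$, increase $k$ by one and return to Step 1.

---

For $N=1$ this is the algorithm studied by Bigi and Passacantando [5]. Inner iterations were used for QVIs by Nesterov and Scrimali [15].

Linear convergence is proved in [5] under either of two hypotheses on the constraints. The first, (LB), asks the minimizer in Step 1 to be Lipschitz continuous in the point at which the constraints are frozen, and its constant has to be small. It is verified there for translates and dilates of a fixed set and for linear constraints of full row rank. The second, (EAS), asks for a point that lies in all the feasible regions and solves the equilibrium problem on a set containing them.

The QVI counterpart of (LB) is the classical Lipschitz condition on the projection [15], which can fail for simple obstacle problems [20]. The recent method in [11] has a global linear rate for moving sets, and otherwise takes the calmness of a solution map as a hypothesis. Methods for general inequality constraints exist [9, 12], but to our knowledge they have no global linear rate. In general, QVIs with a monotone operator are PPAD-complete [4].

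One would like to know whether the algorithm works for arbitrary convex constraints as soon as they depend weakly on $x$. For a prescribed $u$ it need not: several solutions may exist however small the Lipschitz constant $\ell$ of $g(\cdot,y)$ is (Example 3.2). We show that such right-hand sides are rare.

The main result is Theorem 3.2. Let $\gamma$ be the modulus of strong monotonicity, let the multipliers lie in a compact convex set $P$, and let the weighted mixed differences of $g$ be bounded by $\beta<\gamma$. Suppose that one step contracts by a factor $r<1$ on fixed feasible sets. Then, for $\Lambda=\beta/\gamma+\varepsilon<1$ and $u$ outside a set $\Omega_\varepsilon$, the solution is unique and every iteration multiplies the distance from it by at most $\Lambda+(1+\Lambda)r^N$. Moreover, every convex body $U$ satisfies

$$\operatorname{vol}(\Omega_\varepsilon\cap U)\le c\,\frac{\ell^2\operatorname{diam}P}{(\gamma-\beta)\,\varepsilon^2}\,\operatorname{area}(\partial U),\tag{1}$$

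where $c$ is an absolute constant. So the bad right-hand sides take no more room than a boundary layer with thickness of order $\ell^2$. For constraints $G(y)\le b(x)+u$ one has $\beta=0$, and the algorithm with $N=1$ keeps, up to $2\varepsilon$, the rate that it has on ordinary equilibrium problems. The theorem also covers problems in which (LB) with a constant below one and (EAS) fail for every right-hand side in $U$ (Example 3.1).

Inequality (1) is a special case of a bound that holds for every probability density. This gives a smoothed analysis in the sense of [17] for any noise with a density of bounded variation. The smoothed bounds known for general fixed point problems are exponential in the dimension [3]. Our main tool is a weighted maximal inequality for monotone maps with an absolute constant (Theorem 3.1). Section 4 treats arbitrary $\ell$ by a randomized variant of the algorithm.

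## 2 Assumptions and anchors

A nonempty compact convex set $P\subset\mathbb R^m_+$ of multipliers is fixed. The following three assumptions are in force unless otherwise stated:

**(M)** $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in X$, where $\mu\in\mathbb R$ and $\gamma:=\tau+\mu>0$;

**(LC)** $\|g(x,y)-g(x',y)\|\le\ell\|x-x'\|$ for all $x,x',y\in X$, where $\ell>0$;

**(MD)** there is $\beta\in[0,\gamma)$ such that, for all $\lambda\in P$ and $x,x',y,y'\in X$,
$$|\langle\lambda,\ g(x,y)-g(x,y')-g(x',y)+g(x',y')\rangle|\le\beta\|x-x'\|\,\|y-y'\|.$$

We write $\gamma_0=\gamma-\beta$.

For any nonempty closed convex $D\subseteq X$, Ky Fan's theorem [10] provides $x_D\in D$ with $f(x_D,y)\ge0$ for all $y\in D$. Since $x_D$ minimizes $f(x_D,\cdot)$ on $D$, in fact $f(x_D,y)\ge\tau\|y-x_D\|^2/2$. Hence $x_D$ is unique by (M). When $D=C_u(a)$ we denote it by $S_u(a)$. The solutions of (QEP) are the fixed points of $S_u$.

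The next assumption concerns fixed feasible sets only. It is mentioned whenever it is used.

**(R)** There is $r\in[0,1)$ such that, for every $D$ as above and every $x\in X$, the minimizer $x^+$ of $f(x,\cdot)+\alpha\|\cdot-x\|^2/2$ on $D$ satisfies $\|x^+-x_D\|\le r\|x-x_D\|$.

A right-hand side $u$ is called *admissible* if for every $a\in X$ there are $x\in C_u(a)$ and $\lambda\in P$ such that $\langle\lambda,u-g(a,x)\rangle=0$ and

$$f(x,y)+\langle\lambda,g(a,y)-g(a,x)\rangle\ge0\qquad\forall\,y\in X.\tag{2}$$

In this case $x=S_u(a)$. In other words, each frozen problem has some multiplier in $P$.

These conditions can be checked on the data.

**Proposition 2.1.**

*a) Let $s>0$, and suppose that for each $a\in X$ some $y_a\in X$ satisfies $g_i(a,y_a)\le u_i-s$ for all $i$. Then $u$ is admissible for*
$$P=\{\lambda\ge0:\ \|\lambda\|_1\le M\},\qquad M=\max_{X\times X}f/s.\tag{3}$$

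*b) If $g(x,y)=G(y)-b(x)$ and $b$ is $\ell$-Lipschitz continuous, then (LC) and (MD) hold with $\beta=0$.*

*c) Suppose that $f(x,\cdot)$ is continuously differentiable for all $x$, and that $\nabla_2f(\cdot,y)$ is $\mu$-monotone and $L$-Lipschitz continuous on $\mathbb R^n$ for all $y$. Then (R) holds for $\alpha>\max\{0,(L^2-\tau^2)/(2\gamma)\}$ with $r=\sqrt{\alpha^2-2\alpha\mu+L^2}/(\alpha+\tau)$.*

*d) Suppose that (M) and $f(x,z)\le f(x,y)+f(y,z)+T_1\|x-y\|^2+T_2\|y-z\|^2$ hold on $\mathbb R^n$, with $0<T_1<\gamma$ and $T_2>0$. Then (R) holds for $\alpha\ge2T_2$ with $r=\sqrt{(\alpha+2T_1-2\mu)/(\alpha+2\tau)}$.*

*Proof.* a) The point $x=S_u(a)$ minimizes $f(x,\cdot)$ on $C_u(a)$, so Slater's condition provides a multiplier $\lambda\ge0$. Choosing $y=y_a$ in (2) gives $s\|\lambda\|_1\le f(x,y_a)$.

b) The mixed differences of $g$ vanish.

c), d) These are Theorem 3.1 and inequality (23) of [5] for a constant constraint map. □

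**Definition 2.1.** Let $u$ be admissible and $\Lambda\in[0,1)$. A point $\bar x\in X$ is a *$\Lambda$-anchor* if $\|S_u(a)-\bar x\|\le\Lambda\|a-\bar x\|$ for all $a\in X$.

**Proposition 2.2.** *A $\Lambda$-anchor $\bar x$ is the unique solution of (QEP). If (R) holds, then for every $x^0\in X$ and every $k$*
$$\|x^{k+1}-\bar x\|\le[\Lambda+(1+\Lambda)r^N]\,\|x^k-\bar x\|.\tag{4}$$

*Proof.* The definition gives $S_u(\bar x)=\bar x$ and excludes any other fixed point. By (R),
$$\|x^{k+1}-S_u(x^k)\|\le r^N\|x^k-S_u(x^k)\|\le r^N(1+\Lambda)\|x^k-\bar x\|.$$
Adding $\|S_u(x^k)-\bar x\|\le\Lambda\|x^k-\bar x\|$ yields (4). □

**Remark 2.1.** Both hypotheses of [5] produce anchors. Condition (EAS) with enclosing set $X$ gives a $0$-anchor. If (R) holds and (LB) holds with a constant $\Lambda(\alpha)<1-r$, any solution is an anchor with $\Lambda=\Lambda(\alpha)/(1-r)$. Definition 2.1 is a global calmness condition, similar to the one assumed in [11, Assumption 4.3].

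## 3 Convergence under weak coupling

### 3.1 A penalized equilibrium problem

Let $\mathcal K$ be the set of the quadruples $(a,u,x,\lambda)\in X\times\mathbb R^m\times X\times P$ that satisfy (2) and

$$\langle u-g(a,x),\lambda'-\lambda\rangle\ge0\qquad\forall\,\lambda'\in P.\tag{5}$$

If $u$ is admissible, then for any $a\in X$ there is $\lambda$ such that $(a,u,S_u(a),\lambda)\in\mathcal K$.

**Lemma 3.1.** *Any $(a,u,x,\lambda)$ and $(a',u',x',\lambda')$ in $\mathcal K$ satisfy*
$$\gamma\|x-x'\|^2+\langle\lambda-\lambda',u-u'\rangle\le\big(\ell\|\lambda-\lambda'\|+\beta\|x-x'\|\big)\|a-a'\|.\tag{6}$$

*Proof.* The left-hand side of (2) is $\tau$-convex in $y$ and attains its minimum $0$ on $X$ at $x$. Hence it is at least $\tau\|y-x\|^2/2$. We use this with $y=x'$, exchange the two quadruples and add. By (M), (MD) and (LC), in this order,

$$\begin{aligned}\gamma\|x-x'\|^2&\le\langle\lambda,g(a,x')-g(a,x)\rangle+\langle\lambda',g(a',x)-g(a',x')\rangle\\&\le\langle\lambda-\lambda',g(a,x')-g(a,x)\rangle+\beta\|x-x'\|\|a-a'\|\\&\le\langle\lambda-\lambda',g(a',x')-g(a,x)\rangle+\big(\ell\|\lambda-\lambda'\|+\beta\|x-x'\|\big)\|a-a'\|.\end{aligned}$$

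Adding (5) for the two quadruples shows that the last scalar product is at most $-\langle\lambda-\lambda',u-u'\rangle$. □

Fix $\eta\ge\ell^2/\gamma_0$. For $z\in\mathbb R^m$, consider the problem of finding $(x,\lambda)\in X\times P$ such that

$$f(x,y)+\langle\lambda,g(x,y)-g(x,x)\rangle+\langle z+\eta\lambda-g(x,x),\lambda'-\lambda\rangle\ge0\qquad\forall\,(y,\lambda')\in X\times P.\tag{7}$$

This is an equilibrium problem on a fixed set, of the kind used in augmented Lagrangian methods [12]. It amounts to $(x,z+\eta\lambda,x,\lambda)\in\mathcal K$.

**Proposition 3.1.** *Problem (7) has a unique solution $(x(z),\lambda(z))$. Set*
$$q(z)=-\eta\lambda(z),\qquad\Phi(z)=z-q(z).$$

*a) For all $z,z'\in\mathbb R^m$,*
$$\tfrac23\|q(z)-q(z')\|^2\le\langle q(z)-q(z'),z-z'\rangle.\tag{8}$$
*Moreover, $\Phi$ is nonexpansive and $\|x(z)-x(z')\|\le2\|z-z'\|/\ell$.*

*b) If $u$ is admissible, the solution set of (QEP) is $\{x(z):\Phi(z)=u\}$.*

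*Proof.* Existence follows from Ky Fan's theorem. Take solutions for $z$ and $z'$, and denote differences by $\Delta$. Inequality (6) reads
$$\gamma_0\|\Delta x\|^2+\eta\|\Delta\lambda\|^2-\ell\|\Delta\lambda\|\|\Delta x\|\le-\langle\Delta\lambda,\Delta z\rangle.$$
Since $\ell^2\le\eta\gamma_0$, we have $\ell\|\Delta\lambda\|\|\Delta x\|\le\frac34\gamma_0\|\Delta x\|^2+\frac13\eta\|\Delta\lambda\|^2$. Multiplying by $\eta$, we obtain
$$\tfrac14\ell^2\|\Delta x\|^2+\tfrac23\|\Delta q\|^2\le\langle\Delta q,\Delta z\rangle.$$
This gives uniqueness, (8) and $\ell^2\|\Delta x\|^2\le\frac32\|\Delta z\|^2$. In turn, (8) gives $\|\Delta\Phi\|^2\le\|\Delta z\|^2-\frac13\|\Delta q\|^2$. Thus a) holds.

If $\Phi(z)=u$, then $(x(z),u,x(z),\lambda(z))\in\mathcal K$. Comparing this quadruple with $(x(z),u,S_u(x(z)),\lambda)\in\mathcal K$ in (6) gives $S_u(x(z))=x(z)$. Conversely, if $x=S_u(x)$ has the multiplier $\lambda\in P$, then $(x,\lambda)$ solves (7) for $z=u-\eta\lambda$, and $\Phi(z)=u$. □

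We call $\bar z$ a *calm point* if
$$\|q(z)-q(\bar z)\|\le\tfrac12\|z-\bar z\|\qquad\forall\,z\in\mathbb R^m.$$

**Proposition 3.2.** *Let $\varepsilon>0$, $\Lambda=\beta/\gamma+\varepsilon<1$ and $\eta=64\ell^2/(\gamma_0\varepsilon^2)$. If $\bar z$ is a calm point and $u=\Phi(\bar z)$ is admissible, then $\bar x=x(\bar z)$ is a $\Lambda$-anchor.*

*Proof.* Let $a\in X$, $x=S_u(a)$ and $(a,u,x,\lambda)\in\mathcal K$. Set $\bar\lambda=\lambda(\bar z)$ and $z=u-\eta\lambda$, and write
$$A=\|x-x(z)\|,\qquad B=\|\lambda-\lambda(z)\|,\qquad d=\|a-x\|.$$
Since $z-\bar z=\eta(\bar\lambda-\lambda)$, calmness gives $\|\lambda(z)-\bar\lambda\|\le\|\lambda-\bar\lambda\|/2$. Therefore $\|\lambda-\bar\lambda\|\le2B$.

Apply (6) to $(a,u,x,\lambda)$ and $(x(z),z+\eta\lambda(z),x(z),\lambda(z))$. Their right-hand sides differ by $\eta(\lambda-\lambda(z))$, and $\|a-x(z)\|\le d+A$. Hence
$$\gamma_0A^2+\eta B^2-\ell AB\le(\ell B+\beta A)\,d.$$
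Let $R=(\gamma_0A^2+\eta B^2)^{1/2}$. Then $\ell AB\le R^2/2$, $\ell B\le\varepsilon\sqrt{\gamma_0}R/8$ and $A\le R/\sqrt{\gamma_0}$. It follows that $\sqrt{\gamma_0}R\le2(\varepsilon\gamma_0/8+\beta)d\le2\gamma\Lambda d$, and so
$$\ell\|\lambda-\bar\lambda\|\le2\ell B\le\varepsilon\gamma\Lambda d/2.$$

Now apply (6) to $(a,u,x,\lambda)$ and $(\bar x,u,\bar x,\bar\lambda)$:
$$\|x-\bar x\|^2\le\Big(\frac{\varepsilon\Lambda d}{2}+\frac\beta\gamma\|x-\bar x\|\Big)\|a-\bar x\|.$$
Suppose $\|x-\bar x\|>\Lambda\|a-\bar x\|$. Then $\Lambda d\le\Lambda\|a-\bar x\|+\Lambda\|x-\bar x\|\le2\|x-\bar x\|$. The last display then gives $\|x-\bar x\|\le\Lambda\|a-\bar x\|$, a contradiction. □

### 3.2 Calm points of monotone maps

In this subsection $Q\subset\mathbb R^m$ is any compact convex set, $q:\mathbb R^m\to Q$ is any map satisfying (8), and $\Phi(z)=z-q(z)$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and let $H_t\psi(z)=\mathbb E\,\psi(z+\sqrt t\,\zeta)$. The width of $Q$ is the seminorm
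$$\omega_Q(d)=\max_{v,v'\in Q}\langle v-v',d\rangle.$$
The corresponding *total variation* of a probability density $\rho$ is
$$V_Q(\rho)=\sup_{t>0}\int\omega_Q(\nabla H_t\rho).$$
Jensen's inequality gives $V_Q(\rho)\le\int\omega_Q(\nabla\rho)$ if $\rho\in W^{1,1}$. For the uniform density on a convex body $U$ with outer normal $\mathsf n$, it gives

$$V_Q(\rho)\le\frac1{\operatorname{vol}U}\int_{\partial U}\omega_Q(\mathsf n)\le\operatorname{diam}Q\ \frac{\operatorname{area}(\partial U)}{\operatorname{vol}U}.\tag{9}$$

We call $\rho$ *regular* if it is positive, smooth and bounded, with a bounded and integrable gradient. Each $H_t\rho$ is regular, and $H_t\rho\to\rho$ in $L^1$ as $t\to0$. Consequently, a bound $\int_E\rho\le c\int\omega_Q(\nabla\rho)$ for all regular densities implies $\int_E\rho\le c\,V_Q(\rho)$ for all densities.

The map $q$ is monotone and Lipschitz continuous. Thus $h=\operatorname{div}q$ exists almost everywhere, and it is bounded and nonnegative. Gaussian integration by parts gives

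$$\sqrt t\,H_th(z)=\mathbb E\langle q(z+\sqrt t\,\zeta)-q(z),\zeta\rangle.\tag{10}$$

By monotonicity, this quantity is nondecreasing in $t$. Ordinary integration by parts gives, for regular $\rho$,

$$\int\rho h=-\int\langle q-q(0),\nabla\rho\rangle\le\int\omega_Q(\nabla\rho).\tag{11}$$

We detect calm points by the maximal function
$$h^*(z)=\sup_{t>0}H_th(z).$$
Controlling difference quotients by maximal functions is a classical idea; see [8], [1] for the fine properties of monotone maps, and [2] for Gaussian spaces. The use of the heat semigroup to track the dimension comes from [18]. What we need in addition is a bound for an arbitrary weight $\rho$, with no loss in $m$.

**Lemma 3.2.** *If $h^*(\bar z)\le10^{-3}$, then $\bar z$ is a calm point.*

*Proof.* Translate so that $\bar z=0$, and let $v=q-q(0)$. Take $z$ with $v(z)\ne0$, and set $s=\|z\|$ and $y=s\zeta$. By (10) and (8),
$$\mathbb E\langle v(y),y\rangle\le10^{-3}s^2,\qquad\mathbb E\|v(y)\|\le\sqrt{1.5\cdot10^{-3}}\,s\le0.039\,s.$$
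Let $\zeta_1$ be the component of $\zeta$ along $v(z)$. Monotonicity gives
$$s\|v(z)\|(\zeta_1-1)\le\langle v(z),y-z\rangle\le\langle v(y),y-z\rangle\le\langle v(y),y\rangle+s\|v(y)\|.$$
The last expression is nonnegative, so it also bounds the positive part of the first. Since $\mathbb E(\zeta_1-1)_+>0.08$, taking expectations yields $0.08\,\|v(z)\|\le0.04\,s$. □

The next lemma says that a weight can avoid the divergence of a monotone map only at the price of its own variation.

**Lemma 3.3.** *If $\rho$ is regular, then for every $t>0$*
$$H_t\rho\cdot H_{t/4}h\le2\,H_t\big(\rho h+4\,\omega_Q(\nabla\rho)\big)\qquad\text{on }\mathbb R^m.$$

*Proof.* By translation it is enough to consider the origin. Write $\omega=\omega_Q$, $v=q-q(0)$ and $\phi(y)=\langle v(y),y\rangle$. For any $y,y'$, monotonicity gives
$$0\le\langle v(y')-v(y/2),y'-y/2\rangle\le\tfrac12\langle v(y')-v(y/2),y\rangle+\omega(y-y').$$
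Hence
$$2\phi(y/2)=\langle v(y/2),y\rangle\le\langle v(y'),y\rangle+2\omega(y-y')\le\phi(y')+3\omega(y-y').$$
Therefore the function $\psi(y)=\inf_{y'}\{\phi(y')+3\omega(y-y')\}$ satisfies
$$2\phi(y/2)\le\psi(y)\le\phi(y),\qquad|\psi(y)-\psi(y')|\le3\omega(y-y').$$
In particular, at almost every point, $|\langle\nabla\psi,d\rangle|\le3\omega(d)$ for all $d$.

Let $\xi,\xi'$ be independent with law $\mathcal N(0,tI)$. The Gaussian covariance identity for Lipschitz functions [6] reads
$$\operatorname{Cov}(\psi(\xi),\rho(\xi))=t\int_0^1\mathbb E\big\langle\nabla\psi\big(s\xi+\sqrt{1-s^2}\,\xi'\big),\nabla\rho(\xi)\big\rangle\,ds.$$
It implies
$$\mathbb E\rho(\xi)\ \mathbb E\psi(\xi)\le\mathbb E[\rho(\xi)\phi(\xi)]+3t\,\mathbb E\,\omega(\nabla\rho(\xi)).$$
On the left, (10) gives $\mathbb E\psi(\xi)\ge2\,\mathbb E\phi(\xi/2)=\frac t2H_{t/4}h(0)$. On the right, Gaussian integration by parts gives
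$$\mathbb E[\rho(\xi)\phi(\xi)]=t\,\mathbb E\big[(\rho h+\langle v,\nabla\rho\rangle)(\xi)\big]\le t\,H_t\big(\rho h+\omega(\nabla\rho)\big)(0).$$
The claim follows. □

**Theorem 3.1.** *There is an absolute constant $c_1$ such that, for every probability density $\rho$ and every $\kappa>0$,*
$$\int_{\{h^*>\kappa\}}\rho\le\frac{c_1}{\kappa}\,V_Q(\rho).$$

*Proof.* We may suppose that $\rho$ is regular and prove the bound with $V=\int\omega_Q(\nabla\rho)$. Let $Y$ have density $\rho$, and let $(B_t)$ be an independent standard Brownian motion in $\mathbb R^m$.

*Step 1: a bound along the path $Y+B_t$.* We use the martingale obtained by observing $Y$ through decreasing noise, in the spirit of [16, 7]. The function $p=h+4\omega_Q(\nabla\rho)/\rho$ is nonnegative, and $\mathbb E\,p(Y)\le5V$ by (11).

The $\sigma$-fields $\mathcal F_t=\sigma(Y+B_s:s\ge t)$ decrease with $t$. The increments of $B$ after time $t$ are independent of $(Y,B_t)$. Thus Bayes' formula and Lemma 3.3 give
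$$\mathbb E[p(Y)\mid\mathcal F_t]=\frac{H_t(\rho p)}{H_t\rho}(Y+B_t)\ge\frac12H_{t/4}h(Y+B_t).$$
By Doob's maximal inequality,

$$\mathbb P\Big(\sup_{t\in\mathbb Q,\ t>0}H_{t/4}h(Y+B_t)>\kappa/2\Big)\le\frac{20V}{\kappa}.\tag{12}$$

*Step 2: a reverse Hölder inequality.* Fix $y\in\mathbb R^m$, and set
$$Z_t=H_{t/4}h(y+B_t),\qquad A_j=\sup_{t>0}\|Z_t\|_{L^j}\quad(j=1,2).$$
Both numbers are finite because $h$ is bounded. Since $\mathbb EZ_t=H_{5t/4}h(y)$, we have $A_1=h^*(y)$.

Let $t'=9t/8$. As (10) is nondecreasing in $t$, we have $H_{t/8}h\le\frac32H_{t'/4}h$. Therefore
$$Z_t=\mathbb E[H_{t/8}h(y+B_{t'})\mid B_t]\le\tfrac32\,\mathbb E[Z_{t'}\mid B_t].$$

Nelson's hypercontractivity theorem [14] states that $\|\mathbb E[\Psi(\zeta')\mid\zeta]\|_{L^2}\le\|\Psi(\zeta')\|_{L^{1+\theta^2}}$ for jointly Gaussian standard vectors $\zeta,\zeta'$ with cross-covariance $\theta I$. For $B_t/\sqrt t$ and $B_{t'}/\sqrt{t'}$ we have $\theta^2=8/9$. Together with Hölder's inequality, this gives
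$$\|Z_t\|_{L^2}\le\tfrac32\|Z_{t'}\|_{L^{17/9}}\le\tfrac32A_1^{1/17}A_2^{16/17}.$$
Taking the supremum over $t$, we get $A_2\le(3/2)^{17}A_1\le1000\,A_1$.

*Step 3: from the path to its starting point.* Suppose $h^*(y)>\kappa$. Since $\mathbb EZ_t$ is continuous in $t$, some rational $t>0$ satisfies $\mathbb EZ_t\ge\frac34A_1$. By the Cauchy–Schwarz inequality,
$$\tfrac34A_1\le\tfrac12A_1+A_2\,\mathbb P(Z_t>A_1/2)^{1/2}.$$
Hence $\mathbb P(Z_t>\kappa/2)\ge4000^{-2}$. As $Y$ and $B$ are independent, the probability in (12) is at least $4000^{-2}\,\mathbb P(h^*(Y)>\kappa)$. The theorem follows with $c_1=20\cdot4000^2$. □

It remains to pass from the variable $z$ to the right-hand side $u=\Phi(z)$.

**Proposition 3.3.** *Let $\Gamma=\{h^*\le10^{-3}\}$ and $\Omega=\mathbb R^m\setminus\Phi(\Gamma)$. Then $\Omega$ is open, and $\int_\Omega\rho\le c_2V_Q(\rho)$ for every probability density $\rho$, where $c_2=10^3c_1+5$.*

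*Proof.* The function $h^*$ is lower semicontinuous, so $\Gamma$ is closed. Since $q$ is bounded and continuous, $\Phi(\Gamma)$ is closed too.

Replacing $q$ by $q(\cdot+v_0)-v_0$ with $v_0\in Q$ changes neither $\Phi(\Gamma)$ nor the width. So we may suppose $0\in Q$. Let $\rho$ be regular and $V=\int\omega_Q(\nabla\rho)$.

By Lemma 3.2, the maps $\Phi_s(z)=z-sq(z)$ with $s\in[0,1]$ are injective on $\Gamma$. At almost every $z\in\Gamma$ the Jacobian $J$ of $q$ satisfies $\|J\|\le1/2$ and $\operatorname{tr}J=h(z)\le h^*(z)\le10^{-3}$. By (8), its Frobenius norm satisfies $\|J\|_F^2\le\frac32h(z)$. Since $|\operatorname{tr}J^j|\le2^{2-j}\|J\|_F^2$ for $j\ge2$, we have
$$\ln\det(I-sJ)=-\sum_{j\ge1}\frac{s^j\operatorname{tr}J^j}{j}\ge-h(z)-\|J\|_F^2\ge-3h(z).$$
Thus $\det(I-sJ)\ge1-3h(z)\ge1/2$. Also $\det(I-J)\le1$, because $\Phi$ is nonexpansive.

The change of variables formula for Lipschitz maps [8] gives
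$$\int_\Gamma|\rho\circ\Phi-\rho|\le\int_0^1\!\!\int_\Gamma\omega_Q\big(\nabla\rho(\Phi_s(z))\big)\,dz\,ds\le2V.$$
By the same formula, Theorem 3.1 (in the form proved for regular densities) and (11),
$$\int_{\Phi(\Gamma)}\rho=\int_\Gamma(\rho\circ\Phi)\det(I-J)\ge\int_\Gamma\rho\,(1-3h)-2V\ge1-10^3c_1V-5V.\qquad\square$$

### 3.3 Convergence of the algorithm

**Theorem 3.2.** *Suppose that (M), (LC) and (MD) hold. Let $\varepsilon>0$ satisfy $\Lambda:=\beta/\gamma+\varepsilon<1$. Then there is an open set $\Omega_\varepsilon\subseteq\mathbb R^m$ with the following properties.*

*a) For an absolute constant $c$ and every probability density $\rho$ on $\mathbb R^m$,*
$$\int_{\Omega_\varepsilon}\rho\le c\,\frac{\ell^2}{(\gamma-\beta)\,\varepsilon^2}\,V_P(\rho).\tag{13}$$
*In particular, (1) holds for every convex body $U$.*

*b) For every admissible $u\notin\Omega_\varepsilon$, problem (QEP) has a unique solution $\bar x$, and $\bar x$ is a $\Lambda$-anchor.*

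*c) For such $u$, if (R) holds, the fixed point algorithm satisfies (4) from every starting point in $X$. Hence it converges linearly for all $N$ with $r^N<(1-\Lambda)/(1+\Lambda)$. If $\beta=0$ and $\varepsilon<(1-r)/2$, it converges with $N=1$ at the rate $r+2\varepsilon$.*

*Proof.* Take $\eta=64\ell^2/(\gamma_0\varepsilon^2)$. The map $q$ of Proposition 3.1 satisfies (8) and takes its values in $Q=-\eta P$. Let $\Omega_\varepsilon$ be the set given by Proposition 3.3. Since $V_Q=\eta V_P$, inequality (13) holds with $c=64c_2$, and (1) follows from (9).

If $u\notin\Omega_\varepsilon$, then $u=\Phi(\bar z)$ for some $\bar z\in\Gamma$. This point is calm by Lemma 3.2. Propositions 3.2 and 2.2 now give b) and c). □

**Remark 3.1.** The set $\Omega_\varepsilon$ does not depend on $\rho$, $\alpha$, $N$ or $x^0$. Problem (7) serves only the proof: the algorithm uses neither penalties nor multipliers. On the other hand, the theorem does not decide whether a prescribed $u$ is exceptional. The constant given by the proof is large ($c<10^{14}$), and we have not tried to reduce it.

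The next three examples are QVIs with $\tau=0$. They show that the theorem reaches beyond the known conditions and that its bounds cannot be substantially improved.

**Example 3.1. *(Theorem 3.2 applies, while the results based on (LB) or (EAS) do not)***
Let $X=[-8/\ell,8/\ell]\times[-20,20]$, $F(x)=x$, $U=[-2,-1]^2$ and
$$g_1(x,y)=\ell y_1/4-y_2-\ell x_1,\qquad g_2(x,y)=-\ell y_1/4-y_2.$$
Then $\gamma=1$, $\beta=0$, and $S_u(a)$ is the projection of the origin on $C_u(a)$. For $u\in U$ its second coordinate lies in $[0,12]$ and equals $\lambda_1+\lambda_2$. So every $u\in U$ is admissible for $P=\{\lambda\ge0:\|\lambda\|_1\le12\}$. Assumption (R) holds with $\alpha=1$ and $r=0$. Hence the algorithm converges at the rate $\varepsilon$ for all $u\in U$ outside a set of area $O(\ell^2/\varepsilon^2)$.

However, take any $u\in U$ and $a_1$ close to $(u_2-u_1)/\ell$. Then both multipliers are positive, and the first coordinate of $S_u(a)$ is $2a_1+2(u_1-u_2)/\ell$. Thus $S_u$ is never a contraction. Since $S_u(a)$ also minimizes $f(0,\cdot)+\alpha\|\cdot\|^2/2$ on $C_u(a)$, the constant in (LB) is at least $2$ for every $\alpha>0$. Condition (EAS) fails too. Indeed, its enclosing set would contain the upper edge of $X$, and this would force $S_u$ to be constant.

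**Example 3.2. *(The bound (13) is sharp for $\beta=0$)***
Fix $m$ and positive numbers $\ell,\gamma,M,\theta$. Let $\kappa=\ell/\theta$ and $d=\kappa M/\gamma$, and let $T$ be large. Write $x=(x',x'')$ and set
$$X=[0,d]^m\times[0,TM/\gamma]^m,\qquad F(x)=(\gamma x',\ \gamma x''+TM\mathbf 1),$$
$$g(x,y)=\ell x'-\kappa y'-Ty''.$$
For $T$ large enough, all $u$ in a given bounded set are admissible for $P=[0,2M]^m$. Indeed, $x=S_u(a)$ is given by
$$x'_i=\min\{d,(\theta a'_i-u_i/\kappa)_+\},\qquad x''_i=(\ell a'_i-u_i-\kappa d)_+/T.$$
The multipliers are $\lambda_i=\gamma x'_i/\kappa$ if $x''_i=0$, and $\lambda_i=M+\gamma x''_i/T$ otherwise.

Let $I$ be the open interval between $0$ and $(\ell-\kappa)d$. Its length is $|I|=|1-\theta|\ell^2M/(\gamma\theta^2)$. If $u_i\in I$, the map $a'_i\mapsto x'_i$ has a fixed point in $(0,d)$, where its slope is $\theta$.

- For $\varepsilon\le1/4$ take $\theta=2\varepsilon$. This fixed point is then the only one, and there is no $\varepsilon$-anchor.
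- For $1/4<\varepsilon<1$ take $\theta=2$. Then $0$ and $d$ are fixed points as well, so (QEP) has at least three solutions.

In both cases $|I|\ge\ell^2M/(64\gamma\varepsilon^2)$. Let $\rho$ be uniform on a cube of side $\sigma$ with the same centre as $I^m$, so that $V_P(\rho)\le4mM/\sigma$. The probability that no $\varepsilon$-anchor exists is at least
$$\frac12\min\Big\{1,\frac{m|I|}{\sigma}\Big\}\ge\frac1{512}\min\Big\{1,\frac{\ell^2V_P(\rho)}{\gamma\varepsilon^2}\Big\}.$$
This matches (13) for all values of $m,\ell,\gamma,M,\sigma$ and $\varepsilon$.

**Example 3.3. *(No such bound holds for $\beta>\gamma$)***
Let $X=[-1,1]\times[0,1]$, $F(x)=(x_1,x_2+T)$ and $g(x,y)=-x_1y_1-Ty_2$, so that $\gamma=\ell=1$. For $u\in U=(1-T,-1)$ the constraint is active in every frozen problem, with $x_2\in(0,1)$ and $\lambda=1+x_2/T$.

Fix $\beta>1$ and $P=[0,\beta]$. The inequality in (MD) holds with this $\beta$, and all $u\in U$ are admissible when $T$ is large. Since $\lambda>1$, each value $x_1\in\{-1,0,1\}$ gives a solution, with $x_2=-(u+x_1^2)/T$. So uniqueness fails on the whole of $U$, although the variation of the uniform density on $U$ tends to $0$ as $T\to\infty$.

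### 3.4 Special cases

**(Random right-hand sides)**

Let $P$ be the simplex (3), so that $\omega_P(d)\le2M\|d\|_\infty$. Table 1 collects the resulting bounds on $V_P$. Its last column is used in Section 4. With Laplace noise, the right-hand side of (13) has no explicit dependence on $n$ or $m$.

| Law of $u-u^0$ | Bound on $V_P(\rho)$ | Bound on $W(\rho)$, with $\eta=\ell^2/\gamma_0$ |
|---|---|---|
| uniform on a cube of side $\sigma$ | $2mM/\sigma$ | $(1+\eta M/\sigma)^m$ |
| $\mathcal N(0,\sigma^2I)$ | $2M\sqrt{2\ln(2m)}/\sigma$ | $\exp\big(\eta M\sqrt{2\ln(2m)}/\sigma\big)$ |
| independent Laplace with scale $\sigma$ | $2M/\sigma$ | $\exp(\eta M/\sigma)$ |

Table 1: Three perturbations of a given right-hand side $u^0$.

**(QVI with variable right-hand side)**

Let $F$ be $\mu$-monotone with $\mu>0$ and $L$-Lipschitz continuous. Let
$$C_u(x)=\{y\in X:\ G(y)\le b(x)+u\},$$
where $G$ has convex components and $b$ is $\ell$-Lipschitz continuous. Suppose that $u^0$ satisfies the condition of Proposition 2.1 a) with margin $2s$. Let $M$ be as in (3), and let $u\sim\mathcal N(u^0,\sigma^2I)$.

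With $N=1$ and $\alpha=L^2/\mu$ the algorithm is the projection method, and (R) holds with $r=\sqrt{1-(\mu/L)^2}$. For $\varepsilon<(1-r)/2$, it converges from all starting points at the rate $r+2\varepsilon$ with probability at least
$$1-me^{-s^2/(2\sigma^2)}-\frac{2c\,\ell^2M\sqrt{2\ln(2m)}}{\mu\,\sigma\,\varepsilon^2}.$$
The second term bounds the probability that $u$ is not admissible.

For comparison, [5, Proposition 3.2] covers every $u$ and allows unbounded sets. However, it needs $G(y)=Ay$ with $A$ of full row rank, and its rate deteriorates with $1/\lambda_{\min}(AA^T)$. Notice also that the noise needed here is of order $\ell^2$, while the constraints move by an amount of order $\ell$.

## 4 Convergence under arbitrary coupling

### 4.1 A branching algorithm

When $\ell$ is large, (13) gives no information and many solutions may exist. They can still be computed by iterating the map $z\mapsto u+q(z)$ from randomly perturbed points.

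From now on $\eta=\ell^2/\gamma_0$, and $D>0$ is an upper bound on $\operatorname{diam}P$. We call $z$ a *root* if $\Phi(z)=u$. One evaluation of $q$ means one exact solution of (7). The computation in the proofs of Lemma 3.1 and Proposition 3.1 shows that the variational inequality associated with (7) is strongly monotone.

**Branching fixed point algorithm**

---

0. Take integers $k\ge1$ and $K\ge4$, and a point $\lambda^0\in P$. Let $\mathcal L_0=\{u-\eta\lambda^0\}$ and $i=0$.
1. Let $\delta_i=2^{-i}\eta D/14$ and $t_i=\delta_i^2/(6\ln K)$. For each $w\in\mathcal L_i$, draw $8K^{1177}$ independent points $w'=u+q(w+\sqrt{t_i}\,\zeta)$.
2. Among the drawn points with $\|\Phi(w')-u\|\le\delta_i$, select a maximal subset $\mathcal L_{i+1}$ whose mutual distances exceed $6\delta_i$. If it has $K^{10}$ or more elements, stop with failure.
3. Increase $i$ by one. If $i<k$, return to Step 1. Otherwise output $\{x(w):w\in\mathcal L_k\}$.

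---

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and define
$$I_t(u)=\int\varphi_t(\Phi(y)-u)\,dy.$$
This integral controls both the progress of Step 1 and the size of the list in Step 2.

**Lemma 4.1.** *Let $\delta>0$ and $t=\delta^2/(6\ln K)$, and suppose $I_t(u)\le K/2$.*

*a) If $z$ is a root and $\|w-z\|\le14\delta$, then $\|u+q(w+\sqrt t\,\zeta)-z\|\le\delta$ with probability at least $K^{-1176}/4$.*

*b) Any set of points $w$ with $\|\Phi(w)-u\|\le\delta$ and mutual distances exceeding $6\delta$ has fewer than $K^{10}$ elements.*

*Proof.* Given $w$ and $y$, set $w^+=u+q(w)$, $e=w-w^+=\Phi(w)-u$ and $v=q(y)-q(w)$. Then $\Phi(y)-u=y-w^+-v$, and (8) gives

$$\|\Phi(y)-u\|^2\le\|y-w^+\|^2-\tfrac13\|v\|^2+2\|v\|\|e\|\le\|y-w^+\|^2+3\|e\|^2.\tag{14}$$

a) Apply the first inequality in (14) at the root $z$, where $e=0$. We obtain
$$\int\varphi_t(y-z)\exp\Big(\frac{\|q(y)-q(z)\|^2}{6t}\Big)dy\le K/2.$$
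By Markov's inequality, the set $A=\{y:\|q(y)-q(z)\|\le\delta\}$ has measure at least $1/2$ under $\mathcal N(z,tI)$. The Cauchy–Schwarz inequality then gives
$$\frac14\le e^{\|w-z\|^2/t}\int_A\varphi_t(y-w)\,dy\le K^{1176}\int_A\varphi_t(y-w)\,dy.$$
Since $u+q(y)-z=q(y)-q(z)$, the claim follows.

b) Suppose that there are $K^{10}$ such points $w_j$. The points $w_j^+$ have mutual distances exceeding $4\delta$. Hence the Voronoi cell of $w_j^+$ has measure at least $1-K^{10}e^{-2\delta^2/t}=1-K^{-2}$ under $\mathcal N(w_j^+,tI)$. By (14), $\varphi_t(\Phi(y)-u)\ge K^{-9}\varphi_t(y-w_j^+)$ for all $y$ and $j$. Integrating over the cells gives $I_t(u)\ge K(1-K^{-2})>K/2$, a contradiction. □

### 4.2 Convergence of the algorithm

For an upper semicontinuous probability density $\rho$, let
$$W(\rho)=\int\max_{\lambda\in P}\rho(z+\eta\lambda)\,dz\ \ge1.$$
If $\rho$ is uniform on a compact set $U$, then $W(\rho)=\operatorname{vol}(U-\eta P)/\operatorname{vol}U$.

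The uniform and Laplace entries of Table 1 follow directly from the definition. The Gaussian entry follows from the inequality of McMullen and Vitale [13, 19], which states that for compact convex $Q$
$$\mathbb E\exp\max_{v\in Q}\big(\langle v,\zeta\rangle-\|v\|^2/2\big)\le\exp\mathbb E\max_{v\in Q}\langle v,\zeta\rangle.$$

**Theorem 4.1.** *Suppose that (M), (LC) and (MD) hold, and let $u$ have an upper semicontinuous density $\rho$. The branching algorithm solves at most $kK^{c_3}$ problems (7), where $c_3$ is an absolute constant. Outside an event of probability at most $5kW(\rho)/K$, with respect to $u$ and the samples, it does not fail and, if $u$ is admissible:*

*a) every solution of (QEP) is within distance $2^{1-k}\ell D/\gamma_0$ of an output point;*

*b) every output point $x$ satisfies $\|x-S_u(x)\|\le2^{-k/2}\ell D/\gamma_0$.*

*Proof.* Each drawn point needs two evaluations of $q$. So their total number is at most $16kK^{1187}\le kK^{1189}$.

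For every $t>0$, Fubini's theorem gives
$$\int\rho(u)I_t(u)\,du=\mathbb E\int\rho\big(y+\sqrt t\,\zeta+\eta\lambda(y)\big)\,dy\le W(\rho).$$
By Fatou's lemma, the same bound holds for $I_0=\liminf_{j\to\infty}I_{1/j}$. By (14), each root $z$ satisfies $\varphi_t(\Phi(y)-u)\ge\varphi_t(y-z)$. Letting $t\to0$ shows that there are at most $I_0(u)$ roots.

By Markov's inequality, the numbers $I_0(u),I_{t_0}(u),\dots,I_{t_{k-1}}(u)$ are all at most $K/2$, except with probability $2(k+1)W(\rho)/K$. Fix such a $u$. By Lemma 4.1 b), the algorithm does not fail.

We show by induction that every root is within $14\delta_i$ of $\mathcal L_i$, except on an event of small probability. This is true for $i=0$, since the roots lie in $u-\eta P$. Suppose it is true for $i$, and let $z$ be a root. By Lemma 4.1 a), some drawn point $w'$ is within $\delta_i$ of $z$, except with conditional probability at most $e^{-2K}\le K^{-2}$. Since $\Phi$ is nonexpansive, $\|\Phi(w')-u\|\le\delta_i$. By maximality, $z$ is then within $7\delta_i=14\delta_{i+1}$ of $\mathcal L_{i+1}$.

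There are at most $K/2$ roots and $k$ stages. Hence the total exceptional probability is at most
$$\frac{2(k+1)W(\rho)}K+\frac k{2K}\le\frac{5kW(\rho)}K.$$

Since $14\delta_k=2^{-k}\eta D$, statement a) follows from Proposition 3.1. For b), let $w\in\mathcal L_k$ and $x=x(w)$. Applying (6) to $(x,\Phi(w),x,\lambda(w))$ and $(x,u,S_u(x),\lambda)$ gives
$$\gamma\|x-S_u(x)\|^2\le D\,\delta_{k-1}\le2^{-k}\eta D^2.$$
The claim follows from $\eta/\gamma\le\ell^2/\gamma_0^2$. □

**Remark 4.1.** With $K=\lceil5kW(\rho)/p\rceil$ the exceptional probability is at most $p\in(0,1)$. The cost is then polynomial in $k$, $1/p$ and $W(\rho)$, with no other dependence on $n$ or $m$. The exponent is very large, so this is a complexity bound rather than a practical method.

A power of $W(\rho)$ is unavoidable if all the solutions are to be listed accurately. In Example 3.2 take $\theta=2$, and let $\rho$ be uniform on a closed cube of side $|I|/2$ inside $I^m$. Then $W(\rho)=17^m$, and every $u$ in the cube has $3^m>W(\rho)^{1/3}$ solutions.

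## References

[1] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Mathematische Zeitschrift* **230** (1999) 259–316.

[2] L. Ambrosio, E. Bruè, D. Trevisan, Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces, *Advances in Mathematics* **339** (2018) 426–452.

[3] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.

[4] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248.

[5] G. Bigi, M. Passacantando, Convergence of the fixed point algorithm for quasi-equilibria, Technical Report, Dipartimento di Informatica, Università di Pisa, 2018.

[6] S.G. Bobkov, F. Götze, C. Houdré, On Gaussian and Bernoulli covariance representations, *Bernoulli* **7** (2001) 439–451.

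[7] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geometric and Functional Analysis* **23** (2013) 532–569.

[8] L.C. Evans, R.F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.

[9] F. Facchinei, C. Kanzow, S. Sagratella, Solving quasi-variational inequalities via their KKT conditions, *Mathematical Programming* **144** (2014) 369–412.

[10] K. Fan, A minimax inequality and applications, in *Inequalities III*, Academic Press, New York, 1972, 103–113.

[11] M. Jardim, C. Sagastizábal, M. Solodov, Solving quasi-variational inequalities using the progressive decoupling of linkages, arXiv:2608.27694.

[12] C. Kanzow, D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, *SIAM Journal on Optimization* **29** (2019) 3174–3200.

[13] P. McMullen, Inequalities between intrinsic volumes, *Monatshefte für Mathematik* **111** (1991) 47–53.

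[14] E. Nelson, The free Markoff field, *Journal of Functional Analysis* **12** (1973) 211–227.

[15] Y. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete and Continuous Dynamical Systems* **31** (2011) 1383–1396.

[16] G.-C. Rota, An "Alternierende Verfahren" for general positive operators, *Bulletin of the American Mathematical Society* **68** (1962) 95–102.

[17] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* **51** (2004) 385–463.

[18] E.M. Stein, J.-O. Strömberg, Behavior of maximal functions in $\mathbb R^n$ for large $n$, *Arkiv för Matematik* **21** (1983) 259–269.

[19] R.A. Vitale, The Wills functional and Gaussian processes, *Annals of Probability* **24** (1996) 2172–2178.

[20] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, arXiv:1909.02934.
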